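# Terrain Twist and Beacon Placement Determine the Speed of Bearing-Based Gossip Localization on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the randomized gossip algorithm of Le-Phan, Trinh and Nguyen for $n$ sensors on a square grid over a fixed smooth terrain $z=h(x,y)$, each linked to its four grid neighbors. We assume that the twist $h_{xy}$ vanishes to at most finite order on every line parallel to an axis. This holds for every analytic terrain with $h_{xy}\not\equiv0$. We determine the $\epsilon$-convergence time up to constant factors for fixed beacons off the twist-free lines, a fixed step size in $(0,1)$, link probabilities of order $1/n$, and large grids satisfying a non-cancellation condition. Apart from a factor $\log(1/\epsilon)$, the time is $n^2\log n$ or $n^{5/2}$ if there is no twist-free line, and $n^{r+2}$ or $n^{r+5/2}$ if the highest order of vanishing is $r\ge1$. A linear test on the beacons decides which case occurs. Two beacons make these networks localizable, but the fastest order requires at least four. The lower bounds hold for all neighbor probabilities and all step sizes in $(0,1]$. In contrast, updating the four corners of a cell together gives $n^2\log n$ with two beacons, provided no cell is planar.

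## I. Introduction

Many tasks of a sensor network require the sensors to know where they are. In network localization, a few beacons know their positions, and the other nodes infer theirs from measurements between neighbors [1].

When the measurements are bearings, solvability is well understood: an infinitesimally bearing rigid network with two beacons is localizable [2]. In three dimensions, even a nonplanar four-cycle is bearing rigid [3]. A quadrilateral grid laid over a curved terrain can therefore be localizable without any diagonal link. Rigidity, however, says nothing about how long localization takes. Eigenvalue bounds such as those of [4] concern configurations that may be chosen freely.

Gossip algorithms activate one random link at a time. For scalar averaging, Boyd et al. [5] bounded the convergence time from both sides by a spectral gap, and block versions appear in [6]. Scaling laws on grids are known when full relative positions are measured [7]. Le-Phan, Trinh and Nguyen [8], [9] introduced gossip for bearing-based localization. They bounded the $\epsilon$-convergence time by an eigenvalue, without estimating how that eigenvalue depends on the network. The example in [8] is a grid on the surface $\sin R/R$, with a proximity rule that excludes every diagonal whose ends differ in height. That paper closes by proposing to improve the speed and to let more than two agents update together.

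The main contribution here is the exact order of the convergence time on four-neighbor grids over a terrain. Let $r$ be the highest order to which $h_{xy}$ vanishes on an entire line parallel to an axis. Under Assumptions 4 and 5 below, with a fixed step size in $(0,1)$ and link probabilities of order $1/n$, the ratio $T(\epsilon)/\log(1/\epsilon)$ has the following order.

| | Beacons pin the terrain | Beacons do not |
|---|---|---|
| $r=0$ | $n^2\log n$ | $n^{5/2}$ |
| $r\ge1$ | $n^{r+2}$ | $n^{r+5/2}$ |

For $r=0$, pinning means that the tangent planes at the beacons share neither a point nor a direction. This requires four beacons. We also show that joint updates on bounded trees do not improve these orders if each link is used with probability $O(1/n)$. Joint updates on cells achieve $n^2\log n$ if no cell is planar. To our knowledge, these are the first sharp convergence times for this algorithm on such networks.

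Several ingredients are classical. The flexes of a flat grid are those of the bracing problem of Bolker and Crapo [10], and bearing-preserving deformations of meshes with planar faces are discrete Combescure transformations [11]. Our slow errors approximate such motions. Our key inequality follows the compactness method used for Korn inequalities in shell theory [12]. The new work is to make it uniform in the mesh, to treat vanishing twist, and to account for point beacons.

Section II sets up the problem, and Section III proves the results. Section IV treats examples, including the network of [8]. Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Bearing-Based Gossip

Node $a$ has position $p_a\in\mathbb R^3$. For a link $ab$ with unit bearing $g_{ab}$, let $\mathbf A_{ab}=\mathbf I_3-g_{ab}g_{ab}^\top$. In the algorithm of [8], a uniformly random node $a$ wakes up in each time slot and selects a neighbor $b$ with probability $\mathrm P_{ab}$. The two nodes simultaneously perform

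$$\hat p_a\leftarrow\hat p_a-\alpha\mathbf A_{ab}(\hat p_a-\hat p_b),\qquad \hat p_b\leftarrow\hat p_b-\alpha\mathbf A_{ab}(\hat p_b-\hat p_a),$$

except that a beacon keeps its true position. The error $X=\hat p-p$ vanishes at the beacons. On the other nodes, called followers, it satisfies

$$X(k+1)=(\mathbf I-\alpha\mathbf L(k))X(k).\tag{1}$$

The matrices $\mathbf L(k)$ are i.i.d. and symmetric, with $X^\top\mathbf L(k)X=|\mathbf A_{ab}(X_a-X_b)|^2$ for the selected link. In particular, $0\preceq\mathbf L(k)\preceq2\mathbf I$. The $\epsilon$-convergence time is

$$T(\epsilon)=\sup_{X(0)\neq0}\ \inf\{k:\ \mathrm P(|X(k)|\ge\epsilon|X(0)|)\le\epsilon\}.$$

The following lemma is the argument of [5]. We read $1/0$ as $\infty$.

**Lemma 1.** Consider (1) with any i.i.d. symmetric matrices $0\preceq\mathbf L(k)\preceq2\mathbf I$. Suppose that $\lambda=\lambda_{\min}(\mathrm E[\mathbf L(k)])\le1/2$. For $0<\alpha\le1$ and $0<\epsilon\le1/4$,

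$$\frac{\log(1/(2\epsilon))}{2\alpha\lambda}\le T(\epsilon)\le\left\lceil\frac{3\log(1/\epsilon)}{2\alpha(1-\alpha)\lambda}\right\rceil .$$

*Proof.* Since $\mathbf L^2\preceq2\mathbf L$, we have $\mathrm E|X(k)|^2\le(1-2\alpha(1-\alpha)\lambda)^k|X(0)|^2$. Markov's inequality gives the upper bound.

For the lower bound, start from a unit eigenvector for $\lambda$. Then $|X(k)|\le1$ and $\mathrm E|X(k)|\ge(1-\alpha\lambda)^k\ge e^{-2\alpha\lambda k}$. On the other hand, $\mathrm P(|X(k)|\ge\epsilon)\le\epsilon$ implies $\mathrm E|X(k)|\le2\epsilon$. ∎

**Remark 2.** The condition stated in [8] admits step sizes up to $2$, but no fixed $\alpha>1$ works on the large grids below. An update has determinant $(2\alpha-1)^2$ for two followers and $(\alpha-1)^2$ for a follower and a beacon. A beacon takes part with probability $O(1/n)$. By the law of large numbers, the determinant of the product of updates tends to infinity almost surely. We therefore take $\alpha\le1$.

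### B. Grids on a Terrain

Fix a $C^\infty$ function $h$ on $[0,1]^2$, and write $p(x,y)=(x,y,h(x,y))$. The network has $n=(m+1)^2$ nodes $p(x_i,y_j)$, where $x_i=i/m$, $y_j=j/m$ and $0\le i,j\le m$. Its links are the edges of the square grid. The vector $\nu=(-h_x,-h_y,1)$ is normal to the terrain.

**Definition 3.** The line $x=\xi$ is *twist-free* if $h_{xy}(\xi,\cdot)\equiv0$. Its *order* $r_\xi$ is the least $\ell$ for which $\partial_x^\ell h_{xy}(\xi,\cdot)\not\equiv0$. Lines $y=\eta$ are treated symmetrically. The largest order is denoted by $r$, with $r=0$ if there is no twist-free line.

**Assumption 4.** Every twist-free line has finite order.

This holds whenever $h$ is analytic near the square and $h_{xy}\not\equiv0$. Twist-free lines of finite order are isolated among their parallels, so there are finitely many. Taylor's formula gives

$$h_{xy}(x,y)=F(x)G(y)\theta(x,y),\qquad F(x)=\prod_\xi(x-\xi)^{r_\xi},\tag{2}$$

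where $G$ is the corresponding product over the lines $y=\eta$. The function $\theta$ is smooth and does not vanish identically on any line parallel to an axis. Let $F_i$ and $G_j$ be the averages of $F$ over $[x_{i-1},x_i]$ and of $G$ over $[y_{j-1},y_j]$.

**Assumption 5.** The beacons occupy a fixed set of at least two sites, none on a twist-free line. Only those $m$ are considered for which these sites are grid points and, for a fixed $\kappa$,

$$m\int_{x_{i-1}}^{x_i}|F|\le\kappa|F_i|,\qquad m\int_{y_{j-1}}^{y_j}|G|\le\kappa|G_j|\qquad(1\le i,j\le m).\tag{3}$$

The non-cancellation condition (3) holds with $\kappa=1$ if $r=0$, or if all twist-free lines are grid lines. It holds with a fixed $\kappa$ for large $m$ if each such line is within $1/(10m)$ of a grid line. By Dirichlet's approximation theorem, rational beacon sites therefore admit infinitely many $m$. Theorem 12 shows that (3) cannot simply be dropped.

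A *trivial motion* is a field $\sigma p+t$ with $\sigma\in\mathbb R$ and $t\in\mathbb R^3$. On a twist-free line $x=\xi$, the slope $h_x$ is constant. If $0<\xi<1$, the *slip* at this line is the field

$$S_\xi(x,y)=\mathbf 1[x>\xi]\,(1,0,h_x(\xi,0)).$$

It translates one side of the terrain and leaves the other in place. Slips at lines $y=\eta$ are defined symmetrically.

**Definition 6.** For $r=0$, the beacons *pin* the terrain if no nonzero trivial motion $M$ satisfies $\nu\cdot M=0$ at every beacon. For $r\ge1$, they pin it if no nonzero linear combination of trivial motions and slips of order $r$ vanishes at every beacon.

At a node $b$, the equation $\nu\cdot(\sigma p_b+t)=0$ says that the tangent plane contains the point $-t/\sigma$, or the direction $t$ if $\sigma=0$. Trivial motions form a four-dimensional space, so pinning requires four beacons when $r=0$.

### C. Bearing Energy

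Throughout, $m$ is sufficiently large. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $h$, the beacon sites and $\kappa$, but not on $m$ or $\epsilon$. For an array or a sequence, $\|\cdot\|$ denotes the root mean square. We write

$$\delta_1\phi(i,j)=\phi(i,j)-\phi(i-1,j),\qquad\delta_2\phi(i,j)=\phi(i,j)-\phi(i,j-1),$$

and let $\mathcal D(\phi)$ be the sum of the squares of all these differences.

The links have slopes $s_1=m\delta_1h$ and $s_2=m\delta_2h$, which are bounded. For a field $X=(u,v,w)$, put $\rho_1=\delta_1w-s_1\delta_1u$ and $\rho_2=\delta_2w-s_2\delta_2v$. The *bearing energy* is

$$\mathcal E(X)=\sum_{ab}|\mathbf A_{ab}(X_a-X_b)|^2\asymp\sum\big((\delta_1v)^2+\rho_1^2\big)+\sum\big((\delta_2u)^2+\rho_2^2\big).\tag{4}$$

Adding a trivial motion does not change it. Let $\mu$ be the minimum of $\mathcal E(X)/\|X\|^2$ over nonzero fields vanishing at the beacons. A link is selected with probability $(\mathrm P_{ab}+\mathrm P_{ba})/n$, so

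$$\min_{ab}(\mathrm P_{ab}+\mathrm P_{ba})\,\frac{\mu}{n^2}\le\lambda\le\frac{2\mu}{n^2}.\tag{5}$$

We use two standard inequalities for an array $\phi$ with mean $\bar\phi$ on an $N\times N$ grid, $N\geq2$:

$$\|\phi-\bar\phi\|^2\le C\mathcal D(\phi),\qquad\max|\phi-\bar\phi|^2\le C\mathcal D(\phi)\log N.\tag{6}$$

The first is the Poincaré inequality. The second follows from the $O(\log N)$ bound on effective resistances in the grid [13].

**Problem.** *Determine the order of $T(\epsilon)$ from the terrain and the beacon sites. Decide whether other neighbor probabilities, other step sizes, or larger updating groups can improve it.*

## III. Main Results

We first construct errors of small energy. We then show that no error has essentially smaller energy, which gives the convergence rate. Updates by larger groups are treated last.

### A. Slowly Decaying Errors

**Lemma 7.** Under Assumptions 4 and 5, and even without (3):

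1. $\mu\le C/\log m$.
2. If $r\ge1$, then $\mu\le Cm^{-2r}$.
3. If the beacons do not pin the terrain, then $\mu\le Cm^{-2r-1}$.

*Proof.* *Part 1.* Let $D_a$ be the grid distance from $a$ to the nearest beacon, and set

$$\phi_a=\min\{1,\ \log(1+D_a)/\log m\}.\tag{7}$$

Then $\mathcal D(\phi)\le C/\log m$ and $\|\phi\|\ge c$. Take $X=(0,0,\phi)$.

*Part 3 for $r=0$.* For a beacon $b$ at $(x_b,y_b)$, define

$$Z_b=\mathbf 1[x=x_b]\,\chi_b(y)\,(1,0,h_x(x_b,y)).$$

Here $\chi_b$ is a fixed smooth function with $\chi_b(y_b)=1$, chosen so that $Z_b$ vanishes at the other beacons. Along the line $x=x_b$, this field changes by $O(1/m)$ per link. On a link leaving the line, it is parallel to the link up to $O(1/m)$. Hence $\mathcal E(Z_b)\le C/m$, and also $\|Z_b\|^2\le C/m$. Define $Z_b'$ likewise on the line $y=y_b$, with direction $(0,1,h_y)$.

Let $M$ be a nonzero trivial motion tangent to the terrain at all beacons. Its value at $b$ is a combination of $Z_b(b)$ and $Z_b'(b)$. Subtract the corresponding combinations of these fields from $M$. The result vanishes at the beacons, has energy $O(1/m)$, and has norm at least $c$.

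*Parts 2 and 3 for $r\ge1$.* By symmetry, consider a line $x=\xi$ of order $r$. Take $N$ consecutive intervals $[x_{l-1},x_l]$, $l_0<l\le l_0+N$, within $O(1/m)$ of $\xi$. Write $\langle q\rangle_l$ for the average of $q$ over the $l$-th interval. For $\beta\in\{0,1\}$, we choose bounded coefficients $a_l$ such that

$$\sum_l a_l\langle q\rangle_l=\beta q(\xi)\quad\text{for all polynomials }q\text{ of degree at most }r.\tag{8}$$

For $\beta=0$, take $N=r+2$ and the alternating binomial coefficients of order $r+1$. For $\beta=1$, take $N=r+1$. A polynomial whose $r+1$ averages vanish has $r+1$ zeros, so (8) is solvable. Rescaling the intervals to unit length shows that the solution is bounded.

Define

$$Z(i,j)=\begin{cases}\sum_{l_0<l\le i}a_l\,(1,0,s_1(l,j)),&i<l_0+N,\\ \beta\,(1,0,h_x(\xi,0)),&i\ge l_0+N.\end{cases}$$

Links in the $x$-direction have zero residual, except over the last interval. There the residual is $O(m^{-r-1})$, by (8), Taylor's formula and $s_1(l,j)=\langle h_x(\cdot,y_j)\rangle_l$.

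Links in the $y$-direction have zero residual, except on $O(1)$ grid lines near $\xi$. There $h_{xy}=O(m^{-r})$, so $\delta_2s_1=O(m^{-r-1})$. Altogether,

$$\mathcal E(Z)\le Cm^{-2r-1}.$$

For $\beta=0$, the field vanishes at the beacons, and $|u|=1$ on one grid line. Thus $\|Z\|^2\ge c/m$, which proves part 2.

For $\beta=1$, the field is bounded and equals $S_\xi$ except on $O(1)$ grid lines near $\xi$. Take a nonzero combination of trivial motions and slips of order $r$ that vanishes at the beacons. Replace each slip by its field $Z$. The result still vanishes at the beacons and has norm at least $c$, which proves part 3. ∎

### B. A Korn-Type Inequality

For $X=(u,v,w)$, let $\bar u_i$ be the mean of $u(i,\cdot)$ and $\bar v_j$ the mean of $v(\cdot,j)$. Put $\tilde u=u-\bar u$ and $\tilde v=v-\bar v$. The Cauchy–Schwarz inequality along grid lines and (4) give

$$\|\tilde u\|^2+\|\tilde v\|^2\le C\mathcal E(X),\qquad\max(\tilde u^2+\tilde v^2)\le Cm\,\mathcal E(X).\tag{9}$$

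It remains to control the line means, and this is where the twist enters. Associate with $X$ the mean-zero sequences $(U_i)_{i=0}^m$ and $(V_j)_{j=0}^m$ defined by

$$U_i-U_{i-1}=F_i(\bar u_i-\bar u_{i-1}),\qquad V_j-V_{j-1}=G_j(\bar v_j-\bar v_{j-1}).\tag{10}$$

We also need an elementary estimate. On a link in the $x$-direction, $s_1$ differs by $O(1/m)$ from the value of $h_x$ at either end. Hence, for any arrays $u,v$,

$$|s_1\delta_1u-\delta_1(h_xu+h_yv)|\le C|\delta_1v|+\frac Cm\sum_{\text{two ends}}(|u|+|v|).\tag{11}$$

The symmetric estimate holds in the $y$-direction.

**Lemma 8.** Under Assumption 4 and (3), for every $X$ there is a number $\sigma$ such that the sequences associated with $X-\sigma p$ satisfy

$$\|U\|^2+\|V\|^2\le C\mathcal E(X).$$

*Proof.* *Step 1: an identity on each cell.* Put $w^*=w-h_x\tilde u-h_y\tilde v$, and define $e_1,e_2$ by

$$\delta_1w^*=s_1\delta_1\bar u+e_1,\qquad\delta_2w^*=s_2\delta_2\bar v+e_2.$$

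Then $e_1=\rho_1+s_1\delta_1\tilde u-\delta_1(h_x\tilde u+h_y\tilde v)$, and symmetrically for $e_2$. Since $\delta_1\tilde v=\delta_1v$ and $\delta_2\tilde u=\delta_2u$, estimates (4), (9) and (11) give $\sum e_1^2+\sum e_2^2\le C\mathcal E(X)$.

The average of $h_{xy}$ over cell $(i,j)$ equals $m\delta_2s_1=m\delta_1s_2$. By (2) and (3), it has the form $F_iG_j\theta_{ij}$, where

$$\theta_{ij}=\theta(x_i,y_j)+O(1/m).$$

In particular, neighboring values of $\theta_{ij}$ differ by $O(1/m)$. The identity $\delta_2\delta_1w^*=\delta_1\delta_2w^*$ becomes

$$\frac{\theta_{ij}}m\big(G_j(U_i-U_{i-1})-F_i(V_j-V_{j-1})\big)=\delta_1e_2-\delta_2e_1.$$

Let $\psi$ be any array on $\{1,\dots,m\}^2$, extended by zero to $\mathbb Z^2$. Summation by parts yields

$$\Big|\frac1m\sum_{i,j}\psi_{ij}\theta_{ij}\big(G_j(U_i-U_{i-1})-F_i(V_j-V_{j-1})\big)\Big|\le C\sqrt{\mathcal E(X)\,\mathcal D(\psi)}.\tag{12}$$

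*Step 2: a bound with a weaker remainder.* Set

$$\omega_i=\frac1m\sum_{j=1}^m\theta_{ij}^2G_j^2\,y_j(1-y_j),\qquad\zeta_{ij}=\frac{\theta_{ij}G_j\,y_j(1-y_j)}{\omega_i}.$$

The function $x\mapsto\int_0^1\theta(x,y)^2G(y)^2y(1-y)\,dy$ is continuous and positive on $[0,1]$. Thus $\omega_i\ge c$. It follows that $\zeta$ is bounded and that its neighboring values differ by $O(1/m)$. Also, $\zeta_{ij}=O(1/m)$ for $j\in\{1,m\}$.

Let $\Psi_i=m^{-1}\sum_{l<i}U_l$. Then $\Psi_0=\Psi_{m+1}=0$ and $\max|\Psi|\le C\|U\|$. The array $\psi_{ij}=\Psi_i\zeta_{ij}$ therefore satisfies $\mathcal D(\psi)\le C\|U\|^2$.

With this choice, the terms of (12) involving $U$ sum to

$$\sum_{i=1}^m\Psi_i(U_i-U_{i-1})=-\frac1m\sum_{i=0}^mU_i^2.$$

After summation by parts in $j$, the terms involving $V$ are bounded by $C\|V\|\max|\Psi|$. Consequently,

$$\|U\|^2\le C\|U\|\sqrt{\mathcal E(X)}+C\|V\|\max|\Psi|.\tag{13}$$

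The same bound holds with the two directions exchanged.

*Step 3: compactness.* The map $X\mapsto(U,V)$ is linear. Let $(U^p,V^p)$ be the pair associated with $X=p$. As $m\to\infty$, it converges uniformly to the pair of mean-zero antiderivatives of $F$ and $G$, which is nonzero. Choose $\sigma$ so that the pair associated with $X-\sigma p$ is orthogonal to $(U^p,V^p)$.

If the lemma fails, there are fields with $m\to\infty$ such that

$$\mathcal E(X)\to0,\qquad\|U\|^2+\|V\|^2=1,\qquad(U,V)\perp(U^p,V^p).$$

Regard $U,V$ as step functions on $m+1$ equal subintervals of $[0,1]$. Along a subsequence, they converge weakly in $L^2$ to mean-zero functions $U_\infty,V_\infty$.

Let $\varphi$ be smooth and compactly supported in $\Omega=(0,1)^2\cap\{\theta\ne0\}$. Take $\psi_{ij}=\varphi(x_i,y_j)/\theta_{ij}$ on the support of $\varphi$, and zero elsewhere. Then $\mathcal D(\psi)$ stays bounded. Summing by parts in (12) and passing to the limit gives

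$$G(y)U_\infty'(x)=F(x)V_\infty'(y)\quad\text{as distributions on }\Omega.\tag{14}$$

Every $x\in(0,1)$ lies in an open interval $I$ such that $I\times J\subset\Omega$ for some open interval $J$. Test (14) in $y$ against a function supported in $J$ whose integral against $G$ is one. This shows that $U_\infty'$ is a constant multiple of $F$ on $I$. The constants agree on overlapping intervals, because $F$ is a nonzero polynomial.

Thus $U_\infty'=\sigma_\infty F$ on $(0,1)$. Likewise $V_\infty'$ is a constant multiple of $G$, and (14) forces the same constant. Orthogonality passes to the limit and gives $\sigma_\infty=0$.

Both weak limits are therefore zero. The partial integrals of $U$ and $V$ are equicontinuous, so they tend to zero uniformly. Now (13) and its counterpart give $\|U\|^2+\|V\|^2\to0$, a contradiction. ∎

The next lemma describes all fields of bounded energy.

**Lemma 9.** Suppose that Assumption 4 and (3) hold, and that $\mathcal E(X)\le1$. Then $X=M+Y$, where $M$ is a trivial motion plus a combination of slips, and:

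1. Each slip of order $\ell$ has coefficient $O(m^{\ell+1/2})$.
2. $\|Y\|\le Cm^r$.
3. Fix $\varrho>0$, and write $Y=(Y^u,Y^v,Y^w)$. At every node whose site is at distance at least $\varrho$ from the twist-free lines,
$$|Y^u|+|Y^v|\le C_\varrho\sqrt m,\qquad|\nu\cdot Y|\le C_\varrho\big(m^r+\sqrt{\log m}\big).$$

*Proof.* Subtract the motion $\sigma p$ of Lemma 8, so that $\sum U_i^2+\sum V_j^2\le Cm$.

*Horizontal components.* Suppose first that $F$ has roots. Assign each index $l$ to a root $\xi$ nearest to $x_l$, and put $d_l=|x_l-\xi|+1/m$. The average of $|F|$ over $[x_{l-1},x_l]$ is of order $d_l^{r_\xi}$. By (3), $|F_l|\asymp d_l^{r_\xi}$. Also, $|F_{l+1}-F_l|\le Cd_l^{r_\xi-1}/m$. Hence

$$\gamma_l:=\frac1{F_l}-\frac1{F_{l+1}}=O\big(m^{-1}d_l^{-r_\xi-1}\big).$$

With $F_0:=F_1$, summation by parts in (10) gives

$$\bar u_i=\text{const}+\frac{U_i}{F_i}+\sum_{l=1}^{i-1}\gamma_lU_l.\tag{15}$$

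For $d\ge1/m$, the Cauchy–Schwarz inequality gives

$$\sum_{l\text{ assigned to }\xi,\ d_l\ge d}|\gamma_lU_l|\le Cd^{-r_\xi-1/2}.\tag{16}$$

Let $K_\xi$ be the sum of $\gamma_lU_l$ over all $1\le l<m$ assigned to $\xi$. By (16), $|K_\xi|\le Cm^{r_\xi+1/2}$. The contribution of these indices to (15) differs from $K_\xi\mathbf 1[x_i>\xi]$ only by terms with $d_l\ge d_i$. Therefore

$$\bar u_i=\text{const}+\sum_{0<\xi<1}K_\xi\mathbf 1[x_i>\xi]+R_i,\qquad|R_i|\le C\big(|U_i|d_i^{-r}+d_i^{-r-1/2}\big).\tag{17}$$

A root at $0$ has been absorbed into the constant and $R_0$, and a root at $1$ contributes no step. Since $r\ge1$ here, $m^{-1}\sum_i d_i^{-2r-1}\le Cm^{2r}$. Thus $\|R\|\le Cm^r$.

If $F$ has no roots, then $F=1$. In that case (17) and the norm bound hold with $R=U$ and $d_i=1$.

Treat $\bar v$ in the same way. Let $M$ consist of $\sigma p$, the horizontal translation given by the two constants, the slips with the coefficients just found, and a vertical translation chosen below. Part 1 holds.

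We have $Y^u=\tilde u+R$, and similarly for $Y^v$. By (9) and (17), $\|Y^u\|+\|Y^v\|\le Cm^r$. On the nodes at distance at least $\varrho/2$ from the twist-free lines, the same estimates give

$$\max(|Y^u|+|Y^v|)\le C_\varrho\sqrt m,\qquad m^{-2}\sum\big((Y^u)^2+(Y^v)^2\big)\le C_\varrho.\tag{18}$$

*Normal component.* A slip has residual $O(1/m)$ on $m+1$ links and zero residual elsewhere. Its energy is $O(1/m)$. Part 1 then gives $\mathcal E(Y)\le Cm^{2r}$.

Put $\phi=\nu\cdot Y=Y^w-h_xY^u-h_yY^v$. By (4) and (11),

$$\mathcal D(\phi)\le C\big(\mathcal E(Y)+\|Y^u\|^2+\|Y^v\|^2\big)\le Cm^{2r}.$$

Choose the vertical translation so that $\phi$ has mean zero. Then (6) gives $\|\phi\|\le Cm^r$, which proves part 2.

Finally, a node as in part 3 lies in a square block of at least $c_\varrho m$ nodes per side that stays at distance at least $\varrho/2$ from the twist-free lines. On this block $M$ is a trivial motion, so $Y$ has energy at most one there. By (11) and (18), the Dirichlet sum of $\phi$ on the block is at most $C_\varrho$. Its mean on the block has absolute value at most $C_\varrho\|\phi\|\le C_\varrho m^r$. The second inequality in (6), together with (18), completes part 3. ∎

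### C. Convergence Rate

Define

$$\tau_n=\begin{cases}n^2\log n,&\text{if }r=0\text{ and the beacons pin the terrain},\\ n^{r+2},&\text{if }r\ge1\text{ and the beacons pin the terrain},\\ n^{r+5/2},&\text{if the beacons do not pin the terrain}.\end{cases}$$

**Theorem 10.** Let Assumptions 4 and 5 hold, let $m$ be sufficiently large, and let $0<\epsilon\le1/4$.

1. For all neighbor probabilities and all $\alpha\in(0,1]$,
$$T(\epsilon)\ge c\,\tau_n\log(1/\epsilon).$$
2. If $\alpha\in(0,1)$ and $\mathrm P_{ab}+\mathrm P_{ba}\ge\mathrm P_0>0$ on every link, then
$$T(\epsilon)\le\frac{C}{\alpha(1-\alpha)\mathrm P_0}\,\tau_n\log(1/\epsilon).$$

*Proof.* By Lemma 1 and (5), it suffices to show that $\mu\asymp n^2/\tau_n$. Lemma 7 gives the upper bound on $\mu$.

For the lower bound, let $X$ vanish at the beacons and satisfy $\mathcal E(X)\le1$. We must show that $\|X\|^2\le C\tau_n/n^2$. Write $X=M+Y$ as in Lemma 9, so that $M=-Y$ at the beacons. The fields $M$ lie in a fixed finite-dimensional space, on which all norms are equivalent.

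Suppose that $r=0$. Then $M$ is trivial and $\|Y\|\le C$. At each beacon,

$$|\nu\cdot M|\le C\sqrt{\log m},\qquad|M|\le C\sqrt m.$$

If the beacons pin the terrain, the normal components determine $M$, and $\|X\|^2\le C\log m$. In any case, the values at two beacons determine $M$, and $\|X\|^2\le Cm$.

Suppose that $r\ge1$. Then $\|Y\|\le Cm^r$, and $|M|\le Cm^r$ at the beacons. Slips of order less than $r$ have coefficients $O(m^{r-1/2})$, so removing them from $M$ preserves the bound at the beacons. If the beacons pin the terrain, the remaining field is determined by its beacon values. Hence $\|X\|^2\le Cm^{2r}$.

Without pinning, all slip coefficients are still $O(m^{r+1/2})$. The trivial part of $M$ is then $O(m^{r+1/2})$ at two beacons, and hence everywhere. Thus $\|X\|^2\le Cm^{2r+1}$. ∎

For comparison, suppose that the nodes measured full relative positions, so that each $\mathbf A_{ab}$ is replaced by $\mathbf I_3$ in (1). Then (6) and (7) give the order $n^2\log n$. Bearings alone match this order exactly when there is no twist-free line and the beacons pin the terrain.

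### D. Updates by More Than Two Agents

Let an i.i.d. random subgraph $H$ be activated in each slot. Its followers move to the nearest estimates, in Euclidean norm, that satisfy $\mathbf A_{ab}(\hat p_a-\hat p_b)=0$ on all links of $H$. This is the bearing version of block gossip [6]. The error is multiplied by $\mathbf I-\Pi_H$, where $\Pi_H$ is an orthogonal projection. Lemma 1 applies with $\mathbf L=2\Pi_H$ and $\alpha=1/2$.

**Theorem 11.** Let Assumptions 4 and 5 hold, let $m$ be sufficiently large, and let $0<\epsilon\le1/4$.

1. Fix $N$. Suppose that $H$ is always a tree with at most $N$ nodes, and that each link belongs to $H$ with probability at most $N/n$. Then $T(\epsilon)\ge c_N\tau_n\log(1/\epsilon)$.
2. Suppose that no cell has four coplanar corners, and that $H$ is the boundary of a uniformly random cell. Then $T(\epsilon)\asymp n^2\log n\,\log(1/\epsilon)$, whether or not the beacons pin the terrain.

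Part 1 covers connected groups of three nodes, and a node updating with all its neighbors.

*Proof.* *Part 1.* For large $m$, the tree contains at most one beacon. Root it at that beacon, if there is one. Given $X$, let $X'=X$ at the root. For each child $a$ of a node $b$, set

$$X'_a=X'_b+g_{ab}g_{ab}^\top(X_a-X_b).$$

The field $X'$ satisfies the constraints on $H$. At each node, $X-X'$ is the sum of the residuals along the path from the root. Therefore

$$|\Pi_HX|^2\le N^2\sum_{ab\in H}|\mathbf A_{ab}(X_a-X_b)|^2.$$

Taking expectations gives $\lambda\le2N^3\mu/n^2$. Apply Lemmas 1 and 7.

*Part 2.* The four edge vectors of a nonplanar cell span $\mathbb R^3$. Their only linear relation is that they sum to zero. Every field satisfying the constraints on the cell is thus a trivial motion there. Put $\mathcal F(X)=\sum_H|\Pi_HX|^2$, summing over all cells. On each cell, $X$ is within $|\Pi_HX|$ of a trivial motion. Hence $\mathcal E(X)\le C\mathcal F(X)$, and the bilinear interpolants of $u,v$ satisfy

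$$\int_{[0,1]^2}\big(u_y^2+v_x^2+(u_x-v_y)^2\big)\le C\mathcal F(X).$$

Korn's inequality [14] states that, for an $H^1$ planar field on the square, the $L^2$ distance of its gradient from the constant skew-symmetric matrices is at most $C$ times the $L^2$ norm of its symmetric gradient. Apply it to $(v,-u)$. This gives a number $\sigma$ with

$$\mathcal D(u-\sigma x)+\mathcal D(v-\sigma y)\le C\mathcal F(X).$$

By (4), also $\mathcal D(w-\sigma h)\le C\mathcal F(X)$. By (6), $X$ is uniformly within $C\sqrt{\mathcal F(X)\log m}$ of a trivial motion. Since $X$ vanishes at two fixed sites, $\|X\|^2\le C\mathcal F(X)\log m$.

Conversely, take $X=(0,0,\phi)$ with $\phi$ from (7). Compare it on each cell with a constant field, using zero on cells that contain a beacon. This gives $\mathcal F(X)\le C\mathcal D(\phi)\le C/\log m$. Thus $\lambda\asymp1/(n^2\log n)$, and Lemma 1 completes the proof. ∎

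## IV. Examples

In this section, neighbors are selected uniformly and $\alpha\in(0,1)$ is fixed, unless stated otherwise. Orders refer to $T(\epsilon)/\log(1/\epsilon)$ for $\epsilon\le1/4$.

### A. Polynomial Terrains

For the saddle $h=xy$, we have $r=0$ and

$$\nu\cdot(\sigma p+t)=t_3-t_1y-t_2x-\sigma xy.$$

This function vanishes at all four corners only if it is zero. Beacons at the four corners therefore give order $n^2\log n$. Removing any one of them raises the order to $n^{5/2}$.

For $h=(x-\tfrac12)^{r+1}y$ with $r\ge1$ and even $m$, the only twist-free line is $x=\tfrac12$. Beacons at $(0,0)$ and $(0,1)$ give order $n^{r+5/2}$. Adding a beacon at $(1,0)$ gives $n^{r+2}$. Thus every case of Theorem 10 occurs, and no single polynomial in $n$ bounds the time for all polynomial terrains. No cell is planar in these examples, so cell updates give $n^2\log n$ throughout.

### B. The Terrain of Le-Phan, Trinh and Nguyen

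The terrain in [8] is $h=\sin R/R$, with $R=\sqrt{x^2+y^2}$, over $[-8,8]^2$. A similarity maps this domain to the unit square without changing any bearing. Writing $h=\Phi(x^2+y^2)$ with $\Phi$ entire, we get $h_{xy}=4xy\,\Phi''(x^2+y^2)$. The twist-free lines are the two axes. Both have order one, and both slips are horizontal.

Consider the four-neighbor grid with even $m$ and two fixed beacons off the axes. If the beacons are on the same side of an axis, a slip plus a translation vanishes at both. If they are in opposite quadrants, the slips can cancel the horizontal effect of a scaling, but not its vertical effect. Theorem 10 therefore gives order $n^3$ for beacons in opposite quadrants at different heights, and $n^{7/2}$ otherwise.

The link rule printed in [8] also admits a few diagonals. With spacing $\Delta=16/m$, it links nodes at distance at most $\sqrt2\,\Delta$ in $\mathbb R^3$. The case considered there is $m=32$.

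**Theorem 12.** Use this terrain and link rule, with two beacons in the same open quadrant.

1. If $m\ge3$ is odd, then $\lambda=0$, and the network is not localizable.
2. If $m$ is even, then for all neighbor probabilities,
$$\lambda\le\frac{\pi\Delta^3}{105\,n(m+1)(2m+1)}.$$
3. For large even $m$, the order is $n^{7/2}$, provided the beacons stay at distance at least $1$ from the axes. They may be neighbors.

*Proof.* Since $h=\int_0^1\cos(\omega R)\,d\omega$, all slopes are at most $1/2$ in absolute value. Hence all grid edges are links. The only other links are cell diagonals whose ends have equal height.

By the Lindemann–Weierstrass theorem, the values $\sin R/R$ at distinct algebraic $R\ge0$ are linearly independent over $\mathbb Q$. The ends of such a diagonal therefore have equal $R$. They are then mirror images in one of the planes $x=\pm y$.

For even $m$, let $q(y)=(h(\Delta,y)-h(0,y))/\Delta$. For odd $m$, let $q=0$. With $\operatorname{sgn}0=0$, define

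$$X^\circ=\big(\operatorname{sgn}x,\ \operatorname{sgn}y,\ -q(y)\mathbf 1[x=0]-q(x)\mathbf 1[y=0]\big).$$

This field commutes with both reflections, so it has zero residual on the diagonal links. It is constant on each open quadrant. Subtract its value on the beacons' quadrant to obtain a nonzero field $X$ vanishing at the beacons.

For odd $m$, the grid links crossing the axes are horizontal. Then $X$ has zero energy, which proves part 1.

For even $m$, residuals occur only on links along the axes. Thus

$$\mathcal E(X)\le2\sum_j\big(q(y_j)-q(y_{j-1})\big)^2\le2\Delta\int_{\mathbb R}q'(y)^2\,dy.$$

Averaging a plane wave over the unit sphere gives

$$h(x,y)=\frac12\int_{-1}^1J_0\big(x\sqrt{1-\omega^2}\big)e^{\mathrm i\omega y}\,d\omega,$$

where the Bessel function $J_0$ satisfies $|J_0(z)-1|\le z^2/4$ for real $z$. By Plancherel's identity,

$$\int_{\mathbb R}q'^2\le2\pi\,\frac{\Delta^2}{64}\int_{-1}^1\omega^2(1-\omega^2)^2\,d\omega=\frac{\pi\Delta^2}{210}.$$

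The horizontal components give $\sum_a|X_a|^2\ge2(m+1)(2m+1)$. Each link has probability at most $2/n$, so part 2 follows.

For part 3, discard the diagonals, which can only lower the energy. Apply Lemma 9 to a field $X$ with $\mathcal E(X)\le1$ that vanishes at the beacons. On their quadrant, $M$ has the form $\sigma p+t$. Its horizontal components are $O(\sqrt m)$ at two sites at least $\Delta$ apart. Hence $\sigma=O(m^{3/2})$.

Since $M=O(m)$ at a beacon, also $t=O(m^{3/2})$. The slip coefficients obey the same bound, so $\|X\|^2\le Cm^3$. Together with part 2, this gives $\lambda\asymp n^{-7/2}$. Apply Lemma 1. ∎

For the 1089-node network, part 2 gives $\lambda<1.61\times10^{-9}$. Lemma 1 then yields $T(1/4)>2\times10^8$ for every $\alpha\in(0,1]$ and all neighbor probabilities. This is a worst-case bound for the link rule as printed, with both beacons in one open quadrant. We have not reproduced the shorter simulation run reported in [8].

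For even $m$, each cell has a unique corner with the largest $R$. The linear independence used above then gives $\delta_1\delta_2h\ne0$, so no cell is planar. With two fixed beacon sites off the axes, cell updates achieve order $n^2\log n$ on this terrain as well.

## V. Conclusion

We determined the order of the $\epsilon$-convergence time of bearing-based gossip on four-neighbor grids over terrains satisfying Assumptions 4 and 5. It depends on one integer of the terrain and one linear test on the beacons. Neighbor probabilities, step sizes in $(0,1]$ and evenly spread updates on bounded trees cannot improve it. Updates on nonplanar cells attain the same order as gossip with full relative positions.

The analysis assumes exact bearings, and the constant in Lemma 8 is not explicit. It remains open to find the sharp order when condition (3) fails, and to determine how much can be gained from nonuniform wake-up rates.

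## References

[1] J. Aspnes, T. Eren, D. K. Goldenberg, A. S. Morse, W. Whiteley, Y. R. Yang, B. D. O. Anderson, and P. N. Belhumeur, "A theory of network localization," *IEEE Trans. Mobile Comput.*, vol. 5, no. 12, pp. 1663–1678, 2006.

[2] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, pp. 334–341, 2016.

[3] S. Zhao, Z. Sun, D. Zelazo, M.-H. Trinh, and H.-S. Ahn, "Laman graphs are generically bearing rigid in arbitrary dimensions," arXiv:1703.04035, 2017.

[4] A. Lew, E. Nevo, Y. Peled, and O. E. Raz, "Rigidity expander graphs," *Combinatorica*, vol. 45, art. 24, 2025.

[5] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, pp. 2508–2530, 2006.

[6] N. Loizou and P. Richtárik, "Revisiting randomized gossip algorithms: General framework, convergence rates and novel block and accelerated protocols," arXiv:1905.08645, 2019.

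[7] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Syst. Mag.*, vol. 27, no. 4, pp. 57–74, 2007.

[8] N.-M. Le-Phan, M. H. Trinh, and P. D. Nguyen, "Bearing-based network localization under randomized gossip protocol," arXiv:2304.14455, 2023.

[9] N.-M. Le-Phan, M. H. Trinh, and P. D. Nguyen, "Randomized matrix weighted consensus," arXiv:2303.14733, 2023.

[10] E. D. Bolker and H. Crapo, "Bracing rectangular frameworks. I," *SIAM J. Appl. Math.*, vol. 36, 1979.

[11] A. I. Bobenko and Y. B. Suris, *Discrete Differential Geometry: Integrable Structure*. American Mathematical Society, 2008.

[12] P. G. Ciarlet, *Mathematical Elasticity, Vol. III: Theory of Shells*. North-Holland, 2000.

[13] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, "The electrical resistance of a graph captures its commute and cover times," *Comput. Complexity*, vol. 6, 1996.

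[14] P. G. Ciarlet, "On Korn's inequality," *Chinese Ann. Math. Ser. B*, vol. 31, 2010.
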